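# Tropical Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the sum in an R-convolution by a maximum produces the similarity scores used for assignment, alignment, and graph matching. Vishwanathan et al. (2008) asked for necessary and sufficient conditions under which such a score is positive semi-definite (*p.s.d.*). We give them for objects with continuous attributes, any finite scheme of decompositions, and base kernels that are either piecewise linear or analytic.

Our main theorem describes all piecewise linear *p.s.d.* kernels on a polytope of any dimension: each is an ordinary R-convolution whose parts are finitely many real numbers. Conditional positivity is decided by the kinks of the kernel alone, through an explicit sparse matrix. It follows that no piecewise linear kernel is universal in dimension two or more. For analytic base kernels we show that the optimal matching must be determined by classifying the two objects separately. With Gaussian base kernels on vector attributes, a matching score is therefore *p.s.d.* only if its maximum is vacuous. We also give a necessary condition for Lipschitz kernels, and show that on three or more labels a *p.s.d.* maximum over a permutation group is a sum of assignment kernels.

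**Keywords:** R-convolution, Tropical Semiring, Graph Kernels, Piecewise Linear Functions, Histogram Intersection, Max Kernels.

## 1. Introduction

This section describes the problem, fixes notation, and summarizes the results.

### 1.1 Background

The R-convolution kernels of Haussler (1999) compare two structured objects by decomposing both into parts and summing over all pairs of decompositions. In applications it is often the best pair that matters. Vishwanathan et al. (2008, Section 6.2) express this as an R-convolution over an abstract semiring, with the tropical semiring $(\max,+)$ as their example. They pose the characterization of the *p.s.d.* cases as an open problem.

Earlier work treats particular schemes of decomposition. The optimal assignment kernel of Fröhlich et al. (2005) is not always *p.s.d.* (Vert, 2008). It is *p.s.d.* when the base kernel comes from a hierarchy (Kriege et al., 2016), and Gardner et al. (2015) give related sufficient conditions for the earth mover's distance. Edit and time warping distances have counterexamples of their own (Cortes et al., 2004; Marteau and Gibet, 2010). The closest characterization we know is due to Mixon and Qaddura (2022). It implies that the maximum of the *linear* kernel over a finite orthogonal group is *p.s.d.* exactly when the group is generated by reflections. Outside such cases one usually softens the maximum (Cuturi et al., 2007) or passes to a *p.s.d.* surrogate (Bardou et al., 2025).

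We leave the scheme of decompositions arbitrary, and study instead the *ties*: the pairs of objects at which the best matching changes. A kernel typically has a kink at a tie. If the kernel is *p.s.d.*, that kink must come from its feature map, and the regularity of the feature map is fixed by the behavior of the kernel near the diagonal. This constraint is strong enough to give complete descriptions.

### 1.2 Kernel Concepts

A symmetric function $k$ is *p.s.d.* if $\iint k\,d\rho\,d\rho\ge0$ for every finitely supported signed measure $\rho$. It is conditionally *p.s.d.* (*c.p.s.d.*) if this holds whenever $\rho$ has total mass zero. The latter is equivalent to $e^{\lambda k}$ being *p.s.d.* for all $\lambda>0$, and to the existence of a map $\Phi$ into a Hilbert space with

$$
k[x',x;y',y]:=k(x,y)-k(x,y')-k(x',y)+k(x',y')=\langle\Phi(x)-\Phi(x'),\Phi(y)-\Phi(y')\rangle \tag{1}
$$

(Berg et al., 1984). The two notions coincide if there is a null object $o$ with $k(o,\cdot)=0$.

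Two families of vectors with the same inner products are related by a linear isometry of their closed spans. We extend such isometries by zero on the orthogonal complement. We write $\chi_{s,t}:=\mathbf 1_{(-\infty,t]}-\mathbf 1_{(-\infty,s]}$, so that $\|\chi_{s,t}\|_{L^2}^2=|s-t|$.

We use two classical theorems.

- **Lévy's representation** (Samorodnitsky and Taqqu, 1994, Section 2.4). Let $\nu:\mathbb R^m\to\mathbb R$ be continuous, with $\nu(t\xi)=|t|\nu(\xi)$, and let $e^{-\nu(\xi-\eta)}$ be *p.s.d.* Then $\nu(\xi)=\int|\langle v,\xi\rangle|\,d\omega(v)$ for a finite positive measure $\omega$ on the unit sphere.
- **Følner's property** (Følner, 1955). A countable solvable group has finite non-empty subsets $F_n$ such that $|F_n\cap g^{-1}F_n|/|F_n|\to1$ for every element $g$.

### 1.3 Tropical R-Convolutions

Let each object $x\in\mathcal X$ have decompositions $\boldsymbol x^1,\dots,\boldsymbol x^M$, each a list of $D$ parts. Given base kernels $\kappa_l$ and a symmetric weight $\mu$, the R-convolution over the tropical semiring is

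$$
k(x,y):=\max_{i,j}h_{ij}(x,y),\qquad h_{ij}(x,y):=\mu(\boldsymbol x^i,\boldsymbol y^j)+\sum_{l=1}^D\kappa_l(x^i_l,y^j_l). \tag{2}
$$

We call the distinct functions among the $h_{ij}$ the *branches* of $k$. For instance, $x$ may be the vector of edge weights of a graph, with one decomposition for each ordering of the vertices. Short lists are padded with a null part on which the base kernels vanish.

### 1.4 Paper Outline

Section 2 contains the main result, Theorem 7. A piecewise linear $k$ determines explicit real numbers $\sigma_1(x),\dots,\sigma_r(x)$ for each object, and $k$ is *p.s.d.* if and only if

$$
k(x,y)=\sum_{i,j=1}^r\kappa_S(\sigma_i(x),\sigma_j(y)) \tag{3}
$$

for a *p.s.d.* kernel $\kappa_S$ on a subset of the line. The theorem also gives a test for conditional positivity in terms of the kinks of $k$. Section 3 draws the consequences for expressive power and computation. Section 4 gives the characterization for analytic base kernels, and Section 5 a necessary condition for Lipschitz ones. Section 6 treats decompositions related by a permutation group, with no regularity assumption. Section 7 states what remains open.

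## 2. Piecewise Linear Kernels

In Sections 2 and 3, $\mathcal X\subset\mathbb R^m$ is a compact convex polytope with non-empty interior, and $k$ is symmetric, continuous, and piecewise linear. This means that some finite set $\mathcal A$ of hyperplanes cuts $\mathcal X\times\mathcal X$ into regions on which $k$ is affine. Any such $\mathcal A$ may be used.

The setting covers (2) whenever the parts, the weight, and the base kernels are continuous and piecewise linear. Examples of such base kernels are histogram intersection (Barla et al., 2003), the triangular kernel, and the negative $\ell_1$ distance. It also covers every symmetric function of $(x,y)$ computed by a ReLU network.

### 2.1 Cells, Slices, and Kinks

Write each $H\in\mathcal A$ as $\{(x,y):\alpha(x)=\beta(y)\}$ with $\alpha,\beta$ affine.

If $\alpha=\beta$, then $H=\{\ell(x)=\ell(y)\}$ for a linear form $\ell$. Let $\ell_1,\dots,\ell_r$ be the pairwise non-proportional forms obtained in this way. By adding a hyperplane if necessary, we assume $r\ge1$.

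For the other hyperplanes, remove the sets $\{x:\alpha(x)=\beta(x)\}$ from the interior of $\mathcal X$. What remains is a finite union of open convex sets, the *cells*. If $H$ meets a product of two cells, then neither $\alpha$ nor $\beta$ is constant.

For each cell $C$ and each $i$, put $\sigma_{C,i}:=\ell_i+\text{const}$, choosing the constants so that the intervals $\sigma_{C,i}(C)$ have disjoint closures. Let $S\subset\mathbb R$ be the union of these intervals. Each $s\in S$ names a *slice*

$$
L_s:=\{x\in C:\sigma_{C,i}(x)=s\}.
$$

For $x\in\mathcal X$, fix a cell $C$ whose closure contains $x$, and set $\sigma_i(x):=\sigma_{C,i}(x)\in\bar S$. These are the parts in (3).

A point $z\in H$ in a product of cells is *simple* if it lies on no other hyperplane of $\mathcal A$. Near such a point,

$$
k(x,y)=\text{affine}+w_H(z)\min(\alpha(x),\beta(y)). \tag{4}
$$

The *weight* $w_H$ is locally constant on the simple points.

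**Definition 1** *The kernel $k$ is sliced if the following holds whenever $H\in\mathcal A$ has a simple point of non-zero weight in a product of cells $C\times C'$. There are $i,j$ such that*

$$
\alpha=a\ell_i+a_0,\qquad\beta=b\ell_j+b_0,\qquad ab\ne0, \tag{5}
$$

*and on the simple points of $H$ in $C\times C'$ the weight $w_H(x,y)$ depends only on $\ell_i(x)$.*

A hyperplane that contains a product of slices $L_s\times L_t$ necessarily has the form (5). If it is the only such hyperplane, then simple points are dense in $L_s\times L_t$, and for a sliced kernel they share a single weight.

**Definition 2** *The kink matrix of a sliced kernel is the function on $S\times S$ given by*

$$
A(s,t):=w_H\operatorname{sgn}(ab)\sqrt{|ab|}
$$

*if exactly one $H\in\mathcal A$ contains $L_s\times L_t$, where $w_H$ is its weight there. Otherwise $A(s,t):=0$.*

For a hyperplane of the form (5) and cells $C,C'$, the equation $\alpha(x)=\beta(y)$ can be written as $\sigma_{C',j}(y)=g(\sigma_{C,i}(x))$. Here $g$ is an affine bijection of $\mathbb R$ with slope $\dot g=a/b$. There are finitely many such maps, and $A(s,t)\ne0$ only if $t=gs$ for one of them. Each row of $A$ thus has a bounded number of non-zero entries.

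Let $\Gamma$ be the group generated by these maps. It is countable, and solvable because the affine group of the line is. Call $s\in\mathbb R$ *generic* if only the identity of $\Gamma$ fixes it. The generic points form a $\Gamma$-invariant set with countable complement. For generic $s$, at most one hyperplane contains $L_s\times L_t$, since two would give distinct maps that agree at $s$.

### 2.2 Necessary Conditions

In this subsection we assume only that $k+k_0$ is *c.p.s.d.* for some differentiable symmetric function $k_0$. The first lemma rests on the classical fact that a polyhedral norm of negative type is a sum of absolute values of linear forms (see Bolker, 1969).

**Lemma 3** *Let $x_1,\dots,x_n$ be points lying in cells. There are Hilbert space valued maps $\Psi_p$, defined near $x_p$, such that*

1. *$k[x_p,x;x_q,y]=\langle\Psi_p(x),\Psi_q(y)\rangle$ for $x$ near $x_p$ and $y$ near $x_q$;*
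2. *near $(x_p,x_p)$ we have $k(x,y)=\text{affine}+\sum_ic_{pi}\min(\ell_i(x),\ell_i(y))$, with $c_{pi}\ge0$;*
3. *$\Psi_p(x)=\sum_i\psi_{pi}(\ell_i(x))$ for continuous maps $\psi_{pi}$.*

**Proof** Put $G_{pq}(\xi,\eta):=k[x_p,x_p+\xi;x_q,x_q+\eta]$. For small $\xi,\eta$ and $0<\epsilon\le1$, piecewise linearity gives $G_{pq}(\epsilon\xi,\epsilon\eta)=\epsilon G_{pq}(\xi,\eta)$. The same expression for $k_0$ is $o(\epsilon)$. Apply (1) to $k+k_0$, divide by $\epsilon$, and let $\epsilon\to0$. This shows that $G$ is a *p.s.d.* kernel on the pairs $(p,\xi)$, which is the first claim.

Fix $p$. The hyperplanes through $(x_p,x_p)$ are exactly the $\{\ell_i(x-y)=0\}$. Near this point, therefore, the closure of every region contains the diagonal, and $k(x,x)$ is affine. The function

$$
\|\Psi_p(x)-\Psi_p(y)\|^2=k(x,x)+k(y,y)-2k(x,y)
$$

is affine on each region and vanishes on the diagonal. It thus equals $\nu(x-y)$, where $\nu$ is even, continuous, and linear on each open cone cut out by the hyperplanes $\ker\ell_i$. By homogeneity, $-\nu(\xi-\eta)$ is *c.p.s.d.* on all of $\mathbb R^m$, so Lévy's representation applies.

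Each function $|\langle v,\cdot\rangle|$ is convex, and their integral $\nu$ is linear on each cone. Testing the midpoint inequality on a countable dense set of pairs shows that, for $\omega$-almost every $v$, the function $|\langle v,\cdot\rangle|$ is itself linear on each cone. Then $v^\perp$ meets no open cone, so it is one of the $\ker\ell_i$. Hence $\nu=\sum_ic_{pi}|\ell_i|$ with $c_{pi}\ge0$, which gives the second claim.

Finally, the map

$$
J(x):=\big(\sqrt{c_{pi}}\;\chi_{\ell_i(x_p),\ell_i(x)}\big)_{i=1}^r\in L^2(\mathbb R)^r
$$

has the same distances as $\Psi_p$, and both maps vanish at $x_p$. Therefore $\Psi_p=TJ$ for a bounded linear $T$, which gives the third claim. ∎

The next proof isolates one summand by finite differences, a standard device for ridge functions (Pinkus, 2015).

**Lemma 4** *The kernel $k$ is sliced.*

**Proof** Fix $H\in\mathcal A$ and any point $z_0\in H\cap(C\times C')$. By Lemma 3, on a small ball around $z_0$,

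$$
k(x,y)=u(x)+u'(y)+\sum_{i,j}k_{ij}(\ell_i(x),\ell_j(y)).
$$

Shrink the ball until it meets only hyperplanes through $z_0$. The summands are invariant under translation by the subspaces $0\times\mathbb R^m$, $\mathbb R^m\times0$, and $\ker\ell_i\times\ker\ell_j$, respectively. The first two are not parallel to $H$. The last is parallel to $H$ exactly when (5) holds, which happens for at most one pair $(i,j)$.

In each of the subspaces not parallel to $H$, choose a small vector along which $\alpha(x)-\beta(y)$ strictly increases. Let $\Delta$ be the product of the operators $f\mapsto f-f(\cdot+v)$ over the chosen vectors $v$. Near $z_0$, the function $\Delta k$ is zero if (5) fails for all $i,j$. Otherwise it depends only on $(\ell_i(x),\ell_j(y))$.

On the other hand,

$$
\Delta k(z)=k(z)+\sum_v\pm\,k(z+v),
$$

where $v$ now runs over the non-empty sums of the chosen vectors. If $z\in H$ then $z+v\notin H$. No other hyperplane meeting the ball is parallel to $H$. So for $z$ in a dense open subset of $H$ near $z_0$, the point $z$ is simple and $k$ is affine near every $z+v$. At these *good* points, $\Delta k$ has the form (4) with the same weight $w_H(z)$ as $k$.

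If (5) fails, the weight therefore vanishes at good points, and hence at all simple points near $z_0$. If (5) holds, two good points with the same $\ell_i(x)$ have the same weight. This extends to any two simple points near $z_0$ with the same $\ell_i(x)$, because a small common translation within $H$ makes both good.

Each level set of $\ell_i(x)$ in $H\cap(C\times C')$ is a product of slices, and so is connected. Its simple points are either absent or dense. Since $z_0$ was arbitrary, the weight is constant on them. ∎

**Lemma 5** *The kink matrix is p.s.d. on the generic points of $S$.*

**Proof** Since $A$ vanishes between different orbits of $\Gamma$, it suffices to consider distinct points $s_p=\gamma_p\theta\in S$, $p=1,\dots,n$, with $\theta$ generic and $\gamma_p\in\Gamma$. Let $\ell_{i_p}$ be the form that defines the slice $L_{s_p}$. Choose $x_p\in L_{s_p}$ so that, for $p\ne q$, a hyperplane contains $(x_p,x_q)$ only if it contains $L_{s_p}\times L_{s_q}$. This excludes finitely many proper affine subspaces of $\prod_pL_{s_p}$.

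For $j=1,\dots,r$, choose vectors $v_{pj}$ with $\ell_{i_p}(v_{pj})=\dot\gamma_p$, and with $\ell_j(v_{pj})=0$ when $j\ne i_p$. For small $\epsilon>0$, form the convolution of signed measures

$$
\rho_p:=\delta_{x_p}*(\delta_{\epsilon v_{p1}}-\delta_0)*\dots*(\delta_{\epsilon v_{pr}}-\delta_0).
$$

It has mass zero and annihilates every function of $\ell_j$ for $j\ne i_p$. Its image under $\ell_{i_p}$ is a translate of $\tau:=(\delta_1-\delta_0)^{*r}$ dilated by $\epsilon\dot\gamma_p$. By the first claim of Lemma 3, the matrix $B_{pq}:=\iint k\,d\rho_p\,d\rho_q$ is *p.s.d.*

If no hyperplane contains $L_{s_p}\times L_{s_q}$, then $k$ is affine near $(x_p,x_q)$, and $B_{pq}=0=A(s_p,s_q)$.

Otherwise exactly one hyperplane $H$ does, and only the term $w_H\min(\alpha,\beta)$ contributes to $B_{pq}$. For $p\ne q$ this follows from (4), and for $p=q$ from the second claim of Lemma 3. The map $g$ belonging to $H$ satisfies $g\gamma_p\theta=\gamma_q\theta$. As $\theta$ is generic, $g\gamma_p=\gamma_q$, and so $a\dot\gamma_p=b\dot\gamma_q$. Hence

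$$
B_{pq}=\epsilon E\,w_H\,|a\dot\gamma_p|=\epsilon E\,A(s_p,s_q)\,e_pe_q,
$$

where $e_p:=\operatorname{sgn}(\dot\gamma_p)|\dot\gamma_p|^{1/2}\ne0$ and

$$
E:=-\tfrac12\iint|t-t'|\,d\tau\,d\tau=\int\tau((-\infty,t])^2\,dt>0.
$$

Thus $[A(s_p,s_q)]$ is congruent to $B$, and is *p.s.d.* ∎

### 2.3 The Characterization

For the converse we integrate the kink matrix. Extend $A$ by zero to $\mathbb R^2$, and for step functions $u,v$ on $\bar S$ define

$$
Q(u,v):=\sum_{g\in\Gamma}Q_g(u,v),\qquad Q_g(u,v):=|\dot g|^{1/2}\int A(s,gs)\,u(s)\,v(gs)\,ds. \tag{6}
$$

Only the finitely many generators contribute. The orbits of $\Gamma$ may be dense, so positivity on each orbit does not pass to $Q$ by simply integrating over orbits. Følner averaging bridges this gap.

**Lemma 6** *If $k$ is sliced and $A$ is p.s.d. outside a countable subset of $S$, then $Q$ is symmetric and $Q(u,u)\ge0$ for all $u$.*

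**Proof** The substitution $t=gs$ gives $Q_g(u,v)=Q_{g^{-1}}(v,u)$, so $Q$ is symmetric. Let $F\subset\Gamma$ be finite. For all but countably many $\theta\in\mathbb R$,

$$
\sum_{\gamma,\eta\in F}A(\gamma\theta,\eta\theta)\,u(\gamma\theta)\,u(\eta\theta)\,|\dot\gamma\dot\eta|^{1/2}\ge0.
$$

Integrate over $\theta$, substituting $s=\gamma\theta$ and $g=\eta\gamma^{-1}$ in each term. The result is

$$
\sum_g|F\cap g^{-1}F|\;Q_g(u,u)\ge0.
$$

Now divide by $|F|$ and let $F$ run through a Følner sequence. ∎

**Theorem 7** *For a symmetric, continuous, piecewise linear $k$ on $\mathcal X\times\mathcal X$, the following are equivalent.*

1. *$k$ is c.p.s.d.*
2. *$k+k_0$ is c.p.s.d. for some differentiable symmetric $k_0$.*
3. *$k$ is sliced, and its kink matrix is p.s.d. outside a countable subset of $S$.*
4. *There are a function $f$ on $\mathcal X$ and a continuous piecewise linear p.s.d. kernel $\kappa_S$ on $\bar S\subset\mathbb R$ such that*

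$$
k(x,y)=f(x)+f(y)+\sum_{i,j=1}^r\kappa_S(\sigma_i(x),\sigma_j(y)). \tag{7}
$$

*Moreover, $k$ is p.s.d. if and only if it has the form (3) for some continuous p.s.d. kernel $\kappa_S$ on $\bar S$.*

**Proof** The implications 4 ⇒ 1 ⇒ 2 are immediate, and 2 ⇒ 3 is Lemmas 4 and 5. Assume condition 3. For $x',x$ in the closure of a cell $C$, put

$$
u^C_{x',x}:=\sum_i\chi_{\sigma_{C,i}(x'),\,\sigma_{C,i}(x)}.
$$

We claim that for $x',x\in\bar C$ and $y',y\in\bar C'$,

$$
k[x',x;y',y]=Q\big(u^C_{x',x},u^{C'}_{y',y}\big). \tag{8}
$$

The gradient of $k$ is piecewise constant, so its distributional derivative consists of its jumps across the hyperplanes. By (4), on $C\times C'$,

$$
\nabla_x\nabla_y^\top k=\sum_Hw_H\,\delta(\alpha(x)-\beta(y))\,\nabla\alpha\,\nabla\beta^\top. \tag{9}
$$

Next, $Q(u,v)$ is the integral of $u(s)v(t)$ against a signed measure on $S\times S$. On $\sigma_{C,i}(C)\times\sigma_{C',j}(C')$, a hyperplane of the form (5) contributes to this measure the term

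$$
|\dot g|^{1/2}A(s,gs)\,\delta(t-gs)=w_H\operatorname{sgn}(ab)\,|a|\,\delta(t-gs)=w_H\,ab\,\delta(\alpha-\beta),
$$

with $\alpha$ and $\beta$ regarded as functions of $s$ and $t$. Because $k$ is sliced, the chain rule shows that the right-hand side of (8) also has the mixed derivatives (9). Both sides of (8) are continuous and vanish when $x=x'$ or $y=y'$. They are therefore equal.

Fix $o\in\mathcal X$, and a point $x_C$ in each cell $C$. Split the segment from $o$ to $x_C$ into pieces that each lie in a closed cell, and let $u_C$ be the sum of the step functions of these pieces. For $s$ in the closure of $\sigma_{C,i}(C)$, set

$$
b_s:=u_C/r+\chi_{\sigma_{C,i}(x_C),\,s},\qquad\kappa_S(s,t):=Q(b_s,b_t).
$$

By Lemma 6, $\kappa_S$ is *p.s.d.* It is continuous and piecewise linear, since by (6) it is a finite sum of integrals of step functions over intersections of intervals whose endpoints are affine in $s$ or $t$. Summing (8) over the pieces of the paths from $o$ through $x_C$ to $x$, and from $o$ through $x_{C'}$ to $y$, gives

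$$
k[o,x;o,y]=\sum_{i,j}\kappa_S(\sigma_i(x),\sigma_j(y)). \tag{10}
$$

This is (7) with $f(x)=k(x,o)-k(o,o)/2$.

For the last statement, a kernel of the form (3) is clearly *p.s.d.* Conversely, let $k$ be *p.s.d.* with feature map $\Phi$, and let $\varphi$ be a feature map of the kernel $\kappa_S$ in (10). Then $\Phi(x)-\Phi(o)=T\sum_i\varphi(\sigma_i(x))$ for a bounded linear $T$. The continuous kernel with feature map $T\varphi+\Phi(o)/r$ satisfies (3). ∎

By condition 2, a piecewise linear score that is not *c.p.s.d.* cannot be repaired by adding a smooth kernel, however large.

### 2.4 Special Cases

For histogram intersection, $k(x,y)=\sum_i\min(x_i,y_i)$, there is one cell, the parts are the coordinates, and $A$ is the identity.

For the triangular kernel $\max(0,1-|x-y|)$ on an interval, $A(s,s)=2$ and $A(s,s\pm1)=-1$. On each orbit this is a second difference matrix, which is *p.s.d.* The planar analogue $\max(0,1-\|x-y\|_1)$ on $[0,1]^2$ is not sliced. Its forms are $x_1$ and $x_2$, but it has a kink along $x_1+x_2=y_1+y_2+1$.

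The square root in Definition 2 matters as soon as slopes differ. On $[0,1]$, consider

$$
k(x,y)=\min(x,y)+c\,[\min(2x,y)+\min(x,2y)].
$$

Here $A(s,s)=1$ and $A(s,2s)=A(2s,s)=c\sqrt2$, and the orbits are infinite paths. Since $0$ is a null object, $k$ is *p.s.d.* if and only if $|c|\le1/\sqrt8$.

## 3. Expressive Power and Efficient Computation

Theorem 7 says that a valid piecewise linear kernel is one-dimensional in nature. This limits what it can learn, and makes it cheap to use.

### 3.1 Expressive Power

**Corollary 8** *If $m\ge2$, no continuous piecewise linear p.s.d. kernel on $\mathcal X$ is strictly positive definite, universal, or characteristic.*

**Proof** Choose small non-zero vectors $v_i\in\ker\ell_i$ in a common open half-space, and a point $x$ in a cell. The measure

$$
\rho:=\delta_x*(\delta_{v_1}-\delta_0)*\dots*(\delta_{v_r}-\delta_0)
$$

is supported in that cell and has mass zero. It is non-zero, because its atom at $x$ does not cancel. It annihilates every function of each $\ell_i$, so $\int\Phi\,d\rho=0$ by (3).

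The Gram matrix on the support of $\rho$ is thus singular. The reproducing kernel Hilbert space is annihilated by $\rho$, so it is not dense in the continuous functions. The normalized positive and negative parts of $\rho$ are distinct probability measures with the same mean embedding. ∎

### 3.2 Testing Positivity

Whether $k$ is sliced is a finite question, since each weight is constant on finitely many polyhedral pieces. When the slopes agree, the rest of condition 3 is finite as well.

**Corollary 9** *Suppose that $\mathcal X$, $\mathcal A$, $k$, and the $\ell_i$ are rational, and that $|a|=|b|$ for every hyperplane of the form (5). Then it is decidable whether $k$ is c.p.s.d.*

**Proof** Choose the $\sigma_{C,i}$ rational. For a suitable integer $N$, the endpoints of $S$ lie on the grid $N^{-1}\mathbb Z$, and $\Gamma$ lies in the group $\bar\Gamma$ of maps $s\mapsto\pm s+2n/N$, $n\in\mathbb Z$. This group acts freely off the grid, with fundamental domain $(0,1/N)$. For $\gamma,\eta\in\bar\Gamma$, the entry $A(\gamma\theta,\eta\theta)$ is therefore constant in $\theta\in(0,1/N)$. It suffices to test the finite matrix obtained by restricting $A$ to the midpoints of the grid intervals in $S$. ∎

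### 3.3 Matrix-Vector Products

The sorting method of Maji et al. (2008) for histogram intersection extends to every kernel in Theorem 7. Given $n$ objects with coefficients, sort their $rn$ parts $t$. Store prefix sums of the coefficients, and of the coefficients multiplied by $t$. Each function $\kappa_S(s,\cdot)$ in (7) has a bounded number of linear pieces, so a bounded number of binary searches evaluates its weighted sum. For fixed $k$, multiplication by the $n\times n$ Gram matrix thus takes $O(n\log n)$ arithmetic operations.

## 4. Analytic Kernels

Now let $\mathcal X\subset\mathbb R^m$ be open and connected, and let $k=\max_{i,j}h_{ij}$, where the functions

$$
h_{ij}(x,y)=\langle\phi_i(x),\phi_j(y)\rangle
$$

are real-analytic. We may assume that the maps $\phi_i$ are distinct. This covers (2) with $\mu=0$, parts depending analytically on $x$, and linear, polynomial, or Gaussian base kernels. It also covers the semiring $(\max,\times)$, and the kernels $e^{\lambda k}$ for $\lambda>0$.

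### 4.1 The Characterization

Let $U$ be the set of $x$ such that distinct branches $f$ give distinct functions $f(x,\cdot)$. By analyticity, $U$ is open and dense. For $x\in U$, all branches take distinct values at $(x,y)$ for a dense open set of $y$. In this section the *cells* are the connected components of $U$.

**Lemma 10** *Let $k$ be p.s.d. Every closed segment in $U$ can be split into finitely many closed segments $I$ such that, for each $I$ and each $y\in\mathcal X$, a single branch is optimal on all of $I\times\{y\}$.*

**Proof** For $x\in U$ the vectors $\phi_i(x)$ are distinct. Indeed, $\phi_i(x)=\phi_j(x)$ gives $h_{il}(x,\cdot)=h_{jl}(x,\cdot)$ for all $l$. Then $h_{il}=h_{jl}$ identically, and so $\phi_i=\phi_j$.

For $i\ne j$ it follows that $h_{ij}(x,x)<\max(h_{ii}(x,x),h_{jj}(x,x))$. Near $(x,x)$, only the symmetric branches $h_{ii}$ can therefore be optimal.

Parametrize the segment by $t$. Each difference $h_{ii}-h_{jj}$ becomes a symmetric analytic function of $(t,t')$. Expand it in powers of $t-t'$, with coefficients analytic in $t+t'$. Only even powers occur. Unless the difference vanishes identically, its first non-trivial coefficient has finitely many zeros on the segment. Away from those zeros, the difference does not change sign near $(t,t)$. Split the segment at all such zeros.

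Every interior point of a resulting piece $I$ has a neighborhood $V$ in $I$ such that $k$ equals one $h_{ii}$ on $V\times V$. The feature map $\Phi$ of $k$ is then analytic on $V$: it has derivatives of all orders, and

$$
\|\Phi^{(n)}(t)\|^2=\partial_t^n\partial_{t'}^nh_{ii}(t,t')\big|_{t'=t}
$$

obeys Cauchy's estimates. Hence, for every $y$, the function $k(\cdot,y)=\langle\Phi(\cdot),\Phi(y)\rangle$ is analytic on the interior of $I$. It agrees at each point with one of finitely many analytic branches, so it coincides with one of them throughout. ∎

**Theorem 11** *The kernel $k$ is p.s.d. if and only if each cell $C$ has a decomposition $i_C$, and a linear isometry $T_C$ from the closed span of $\phi_{i_C}(C)$ into a common Hilbert space, such that*

$$
k(x,y)=\langle T_C\,\phi_{i_C}(x),\,T_{C'}\,\phi_{i_{C'}}(y)\rangle\qquad(x\in C,\ y\in C'). \tag{11}
$$

*In that case a single branch is optimal on each product $C\times C'$. If $U$ is connected, $k$ is p.s.d. if and only if $k=h_{ii}$ for some $i$.*

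**Proof** Formula (11) makes $k$ *p.s.d.* on $U$, and hence on $\mathcal X$ by continuity. Conversely, let $k$ be *p.s.d.*

Suppose that $x\in C$ and that $f$ is the only optimal branch at $(x,y)$. We claim that $f$ is optimal at $(x',y)$ for every $x'\in C$. Join $x$ to $x'$ by a polygonal path in $C$, split according to Lemma 10 at points $x=x_0,\dots,x_n=x'$. There are points $y'$ arbitrarily close to $y$ such that the branches take distinct values at each $(x_l,y')$. For such $y'$, the lemma carries the optimality of $f$ from $(x_0,y')$ to $(x_n,y')$. Letting $y'\to y$ proves the claim.

Choose $(x,y)\in C\times C'$ with a unique optimal branch $f$. By the claim, $f$ is optimal on $C\times\{y\}$. The set of branches is closed under exchanging the two arguments, and $y\in U$, so $f$ is the only optimal branch at $(x',y)$ for a dense set of $x'\in C$. The claim with the arguments exchanged makes $f$ optimal on $\{x'\}\times C'$ for these $x'$. By continuity it is optimal on $C\times C'$.

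For $C'=C$ the optimal branch is some $h_{ii}$, since no other is optimal on the diagonal. Then $\Phi$ and $\phi_i$ have the same inner products on $C$, which gives (11). The last statement follows by continuity. ∎

### 4.2 Special Cases

The following corollary disposes at once of assignment, partial matching, alignment, and any other combinatorial rule for pairing Gaussian parts.

**Corollary 12** *Let objects be tuples $(x_1,\dots,x_n)$ of points of $\mathbb R^d$, $d\ge2$. Let each decomposition list some of these points in a fixed pattern, with repetitions and null parts allowed. Take $\mu=0$ and a Gaussian base kernel $\kappa$. Then (2) is p.s.d. if and only if one decomposition, paired with itself, is optimal for all pairs of objects. The same holds for $e^{\lambda k}$, for each fixed $\lambda>0$.*

**Proof** A branch has the form $f(x,y)=\sum_{p,q}m_{pq}\kappa(x_p,y_q)$. Suppose that the $x_p$ are distinct. Sending all points of $y$ except $y_q$ to infinity recovers $\sum_pm_{pq}\kappa(x_p,\cdot)$. Since translates of a Gaussian are linearly independent, $f(x,\cdot)$ determines $f$. So $U$ contains all tuples of distinct points. These form a dense connected set when $d\ge2$, and hence $U$ is connected. Exponentiation changes neither $U$ nor the order of the branches. ∎

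For finite groups we obtain the theorem of Mixon and Qaddura (2022) with the linear kernel replaced by an arbitrary analytic one.

**Corollary 13** *Let $\Pi$ be a finite orthogonal group on $\mathbb R^m$. Let $h$ be an analytic p.s.d. kernel with injective feature map and $h(\pi x,\pi y)=h(x,y)$ for all $\pi\in\Pi$. Then $k(x,y)=\max_\pi h(\pi x,y)$ is p.s.d. if and only if $\Pi$ is generated by reflections and $k=h$ on $C\times C$ for a Weyl chamber $C$.*

**Proof** Here $U$ consists of the points with trivial stabilizer. Its components are the chambers of the subgroup $\Pi_0$ generated by the reflections in $\Pi$, less some subspaces of codimension at least two. The group $\Pi_0$ permutes them transitively.

If $k$ is *p.s.d.*, Theorem 11 gives $k=h$ on $C\times C$ for each cell $C$. Suppose that $\pi C=C$ and $x\in C$. Then $h(\pi x,x)=k(\pi x,x)=k(x,x)=h(x,x)=h(\pi x,\pi x)$. Injectivity gives $\pi x=x$, so $\pi$ is the identity. Hence $\Pi=\Pi_0$.

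Conversely, under the stated conditions $k(x,y)=h(\bar x,\bar y)$, where $\bar x$ is the representative of $x$ in the closed chamber. ∎

## 5. Lipschitz Kernels

Base kernels such as $e^{-\|x-y\|}$ are neither piecewise linear nor analytic. One constraint survives in this generality: a tie between two matchings must be decided by comparing a score of $x$ with a score of $y$.

**Theorem 14** *Let $k$ be locally Lipschitz and c.p.s.d. on an open subset of $\mathbb R^m$. Suppose that $k=\max(f_1,f_2)$ near $(x_0,y_0)$, with $f_1,f_2$ of class $C^2$. Suppose that at this point $F:=f_1-f_2$ vanishes, while $\nabla_xF\ne0$ and $\nabla_yF\ne0$. Then, near $(x_0,y_0)$, the tie $\{F=0\}$ has the form $\{\alpha(x)=\beta(y)\}$ with $\alpha,\beta$ of class $C^1$.*

The quantity in (12) below is related to the rotational curvature of Phong and Stein (1986). The estimate that makes it vanish is the trace bound for point-line incidences (*cf.* Chazelle and Lvov, 2001).

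**Proof** We first show that at every point $(x,y)$ of the tie near $(x_0,y_0)$,

$$
\xi\perp\nabla_xF,\quad\eta\perp\nabla_yF\quad\Longrightarrow\quad\xi^\top(\nabla_x\nabla_y^\top F)\,\eta=0. \tag{12}
$$

Suppose not, and scale $\xi$ so that the last expression equals one. Choose $\xi',\eta'$ with $\nabla_xF\cdot\xi'=1$ and $\nabla_yF\cdot\eta'=-1$. With $c:=\frac12\xi^\top\nabla_x^2F\,\xi$ and $c':=\frac12\eta^\top\nabla_y^2F\,\eta$, put

$$
x_{u,s}:=x+\epsilon u\xi+\epsilon^2(s-cu^2)\xi',\qquad y_{v,t}:=y+\epsilon v\eta+\epsilon^2(t+c'v^2)\eta'.
$$

Taylor's formula gives $F(x_{u,s},y_{v,t})=\epsilon^2(s-t+uv)+o(\epsilon^2)$. With $\Phi$ as in (1), define

$$
p_{u,s}:=\frac{\Phi(x_{u,s+1})-\Phi(x_{u,s})}{\epsilon},\qquad q_{v,t}:=\frac{\Phi(y_{v,t+1})-\Phi(y_{v,t})}{\epsilon}.
$$

Since $k$ is locally Lipschitz, the squared norms of these vectors are, for small $\epsilon$, at most a constant $K$ independent of the indices. Now $k=\frac12(f_1+f_2)+\frac12|F|$, and the smooth term contributes $O(\epsilon^4)$ to the mixed difference in (1). For integer indices it follows that

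$$
\lim_{\epsilon\to0}\langle p_{u,s},q_{v,t}\rangle=-B_{(u,s),(v,t)},
$$

where the entry of $B$ is one if $t=s+uv$, and zero otherwise.

Let $0\le u,v<n$ and $1\le s,t\le2n^2$, and write $\|\cdot\|_p$ for Schatten norms. The factorization gives $\|B\|_1\le2n^3K$. The matrix $B$ has $N\ge n^4$ ones, with at most $n$ in each row and column. Two of its rows share at most one column, so $\|B\|_4^4\le2nN$. By Hölder's inequality,

$$
\|B\|_1\ge\frac{\|B\|_2^3}{\|B\|_4^2}\ge\frac N{\sqrt{2n}}\ge\frac{n^{7/2}}{\sqrt2}.
$$

This is a contradiction for large $n$, which proves (12).

After reordering coordinates, write $y=(y',y_m)$ and solve $F=0$ as $y_m=\theta(x,y')$. The gradient $\nabla_x\theta$ is a non-zero multiple of $\nabla_xF$. By (12), when $x$ is fixed and $y$ moves within the tie, the derivative of $\nabla_xF$ is a multiple of $\nabla_xF$. The direction of $\nabla_x\theta(x,y')$ is thus independent of $y'$. Locally, $\theta$ therefore depends on $x$ only through $\alpha(x):=\theta(x,y_0')$, with non-zero derivative. Solving $y_m=\theta$ for $\alpha$ gives $\beta$. ∎

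For example, the choice between matching two parts in $\mathbb R^d$ under a radial base kernel and leaving them unmatched at a fixed price produces a tie $\|x_p-y_q\|=\text{const}$. For $d\ge2$ this violates (12). Applying a smooth function with positive derivative to $k$ leaves its ties unchanged, so no such transformation can remove the obstruction.

## 6. Kernels from Permutation Groups

For discrete labels there is no local analysis to appeal to. A rigidity theorem still holds when the decompositions of an object are related by symmetries, such as rotations of a ring or relabelings of a graph. Let $\Pi$ be a group of permutations of $\{1,\dots,D\}$, and consider

$$
k(x,y):=\max_{\pi\in\Pi}\sum_{l=1}^D\kappa(x_l,y_{\pi(l)}) \tag{13}
$$

on all $D$-tuples of labels. The base kernel $\kappa$ is any *p.s.d.* kernel, and we identify labels with their feature vectors. Call two tuples *equivalent* if an element of $\Pi$ carries one to the other.

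**Theorem 15** *Suppose that there are at least three labels and that (13) is p.s.d. Then permuting the entries of a tuple within an orbit of $\Pi$ always yields an equivalent tuple. Consequently, (13) is the sum of the optimal assignment kernels on the orbits of $\Pi$.*

**Proof** Let $i,j$ lie in an orbit $O$, and let $x$ have entries $a\ne b$ at these positions. Write $x^{pq}$ for the tuple with these two entries replaced by $p$ and $q$. We must show that $x^{ab}$ and $x^{ba}$ are equivalent. Put $f:=\langle\cdot,a-b\rangle$ and

$$
n:=1+\big|\{l\in O\setminus\{i,j\}:f(x_l)\ge f(a)\}\big|.
$$

We first prove the equivalence under two extra assumptions:

- $\delta:=\|a-b\|^2$ is the smallest squared distance between distinct labels occurring in $x$;
- $\Pi$ is transitive on the $n$-element subsets of $O$.

Suppose that the two tuples are not equivalent. The feature map of $k$ satisfies

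$$
\|\Phi(y)-\Phi(z)\|^2=\min_{\pi\in\Pi}\sum_l\|y_l-z_{\pi(l)}\|^2.
$$

In the quadrilateral formed by the images of $x^{aa},x^{ab},x^{bb},x^{ba}$, each side has squared length at most $\delta$. Each diagonal has squared length at least $2\delta$, because every alignment of its endpoints has at least two mismatches. The sum of the squared sides minus the sum of the squared diagonals equals

$$
\|\Phi(x^{aa})+\Phi(x^{bb})-\Phi(x^{ab})-\Phi(x^{ba})\|^2,
$$

which must therefore vanish. Hence, for every tuple $z$,

$$
k(x^{aa},z)+k(x^{bb},z)=k(x^{ab},z)+k(x^{ba},z). \tag{14}
$$

Let $z$ have the label $a$ at $n$ positions of $O$, and $b$ everywhere else. By the transitivity assumption, $k(y,z)$ equals $\sum_l\langle y_l,b\rangle$ plus the sum of the $n$ largest values $f(y_l)$, $l\in O$. The first term cancels in (14). The second is the same for $x^{aa}$, $x^{ab}$, and $x^{ba}$. It is strictly smaller for $x^{bb}$, as $f(b)<f(a)$. This contradicts (14).

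It remains to remove the two assumptions. Take three labels $a,b,c$, of which $a,b$ are a closest pair. Exchanging $a$ and $b$ if necessary, we have $f(c)<f(a)$. Given $R\subset O\setminus\{i,j\}$, let $x$ have $a$ at $i$, $c$ on $R$, and $b$ elsewhere. Here $n=1$, so both assumptions hold. Some element of $\Pi$ therefore carries $R\cup\{i\}$ to $R\cup\{j\}$. It follows that $\Pi$ is transitive on the subsets of $O$ of each size, and the second assumption always holds.

The first can always be arranged, since equivalence of $x^{ab}$ and $x^{ba}$ is unaffected by permuting the names of the labels in $x$. Transpositions generate the symmetric group of each orbit, which completes the proof. ∎

For the hierarchical base kernels of Kriege et al. (2016), including the delta kernel, assignment kernels are *p.s.d.*, so the condition in Theorem 15 is also sufficient.

Three labels are needed. With the labels $0$ and $1$, the linear base kernel, and the symmetry group of a square, (13) is histogram intersection on the sorted sums along the two diagonals. This kernel is *p.s.d.*, although $1100$ and $1010$ are not equivalent.

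## 7. Outlook and Discussion

A tropical R-convolution appears to choose its matching by looking at both objects together. Theorems 7 and 11 show how little of this freedom is compatible with positivity. In the piecewise linear case, each object reduces on its own to finitely many numbers, which are then compared by an ordinary convolution. In the analytic case, each object falls on its own into a cell, and the two cells dictate the matching.

These results answer the question of Vishwanathan et al. (2008) for the tropical semiring in those two settings. They do not answer it for every semiring or every kind of data. For general Lipschitz base kernels, Theorem 14 is a necessary condition only. For discrete labels, Theorem 15 covers decompositions related by a group, and reduces them to assignment kernels.

We also leave open whether positivity of a rational kink matrix is decidable when the slopes differ. By Theorem 7, the kink matrix is indexed by points of a line whatever the dimension of the objects, so this is a question about finitely many affine maps of an interval.
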